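# Computing Densities in Polynomial Gaussian Economies: Dimension-Free Look-Ahead Techniques

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint density of $d$ variables that are polynomials of degree at most $p$ in finitely or infinitely many Gaussian shocks. Pruned perturbation solutions of dynamic economic models have this form. We construct an unbiased look-ahead estimator that uses only simulated values of the model. Whenever the density exists, the expected $L_1$ error after $n$ replications is at most $C(p,d)/\sqrt n$. The constant is independent of the number of states and shocks, their persistence, and all coefficients. No algorithm based on model evaluations has a better worst-case rate, and for fixed $d$ the logarithm of our constant is optimal up to a power of $\log p$. The proof rests on dimension-free forms of the quantitative Sard theorem and the Kurdyka–Łojasiewicz inequality for Gaussian polynomials.

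**Keywords:** Densities, conditional Monte Carlo, stochastic singularity, Wiener chaos

**JEL Classification Codes:** C15, C63

## 1 Introduction

This paper asks whether the density generated by a large nonlinear economy can be simulated at the parametric rate, with a guarantee that does not depend on the economy. We show that it can when the variables of interest are polynomials of bounded degree in Gaussian shocks.

The question comes from Braun, Li and Stachurski (2009, 2012), hereafter BLS. Building on Henderson and Glynn (2001) and Stachurski and Martin (2008), they estimate a density by averaging conditional densities along a simulated path. They argue that the method is most useful in large models, and that error should be measured in $L_1$.

Three obstacles remain. First, the method needs a known one-step conditional density, which does not exist when there are more observables than current shocks. Second, the BLS rate is proved in $L_2$, and even the square of a normal variable has a density outside $L_2$. Third, the constants depend on the model, and they diverge as shocks become persistent.

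We remove all three obstacles for polynomial Gaussian models. The *rotational look-ahead estimator* (RLAE) integrates over a randomly oriented $d$-dimensional sphere of entire shock histories. For $d$ observables of degree at most $p$ with a joint density $f$, we prove
$$\mathbb E\|f_n-f\|_1\le \frac{C(p,d)}{\sqrt n},\qquad C(p,d):=\exp\{C_0\,d^2p\log^4(4dp)\},\tag{1}$$
where $C_0$ is an absolute constant. Each replication takes at most $\binom{p+2d+3}{p}$ runs of the model. We also prove a central limit theorem in $L_1$, and a total variation bound for the case where no joint density exists. Two lower bounds show that the worst-case rate $n^{-1/2}$ cannot be improved, and that every algorithm based on model evaluations must pay a constant exponential in $p$.

The difficulty is that a polynomial in $D$ variables can have $(p-1)^D$ critical values, and the variance of the estimator can blow up near each one. Our main technical result says that the values whose level sets contain a substantial near-critical part have small total measure, with a bound independent of $D$.

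The closest work on estimation, apart from BLS, is L'Ecuyer, Puchhammer and Ben Abdellah (2022). They obtain the parametric rate when a conditional density with a square-integrable bound is available, and they treat the choice of conditioning as specific to the problem. Mangoubi and Edelman (2015) and Breiding and Marigliano (2020) use random spheres and planes to integrate over a given manifold. Kane (2017, Lemma 7) restricts Gaussian polynomials to random spheres and applies Bézout's theorem, as we do in the elementary part of the argument.

The near-critical estimates descend from Yomdin (1983) and Kurdyka (1998), whose constants depend on the dimension. Lerario, Rizzi and Tiberio (2024) treat infinite dimensions under conditions on finite-dimensional approximability. Known dimension-free results for Gaussian polynomials include fractional smoothness of densities (Bogachev, Kosov and Zelenov, 2018; see also Kosov and Zhukova, 2026), negative moments of the gradient near a Gaussian limit (Herry, Malicet and Poly, 2024), and Kane's approximate decomposition theorem, whose stated bounds are of Ackermann type. We know of no earlier uniform bound like (1) or theorem 3.1.

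Section 2 defines the estimator and states its properties. Section 3 gives the near-critical estimates. Section 4 treats singular distributions, section 5 gives the lower bounds, and section 6 concludes. Proofs are in section 7.

## 2 Computing Stationary Densities

A *shock history* is a vector $\xi$ of $D\le\infty$ independent standard normal variables. Let $\mathscr P_p$ be the $L_2$ closure of the polynomials of degree at most $p$ in finitely many of these variables. Throughout, $p,d\ge1$ and
$$Y=G(\xi),\qquad G=(G_1,\dots,G_d),\qquad G_i\in\mathscr P_p .$$

**Problem 2.1.** The pruned perturbation solution of order $p$ of a recursive economy has the form
$$x^{(j)}_{t+1}=Bx^{(j)}_t+F_j\big(x^{(1)}_t,\dots,x^{(j-1)}_t,\varepsilon_{t+1}\big),\qquad j=1,\dots,p$$
(Kim et al., 2008; Andreasen et al., 2018). We take the shocks $\varepsilon_t$ to be IID Gaussian and $B$ to have spectral radius below one. Give $\varepsilon$ weight one and $x^{(i)}$ weight $i$. Then $F_j$ is a polynomial of weight at most $j$, and the observables $Y_t$ are polynomials of weight at most $p$.

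By induction on $j$, the stationary solution $x_t^{(j)}=\sum_{i\ge0}B^iF_j(\cdots)$ converges in $L_2$ and has components in $\mathscr P_j$. Hence the stationary $Y_t$ fits our setting with $D=\infty$. The date-$T$ observables from a fixed initial state fit it with $D<\infty$.

**Assumption 2.1.** The vector $Y$ has a density $f$ on $\mathbb R^d$.

This assumption is dropped in section 4. Put
$$\Lambda:=\nabla G\,\nabla G^\top,\qquad J:=(\det\Lambda)^{1/2}.$$
Assumption 2.1 is equivalent to $J>0$ almost surely. We impose no negative moment condition on $J$.

Let $\Xi=(\xi_1,\dots,\xi_N)$ consist of $N=2d+3$ independent histories. For each unit vector $z\in\mathbb R^N$, the combination $\Xi z=\sum z_i\xi_i$ is again a shock history. The function
$$g(z):=G(\Xi z),\qquad z\in S^{N-1},$$
is a polynomial of degree at most $p$, so finitely many runs of the model determine it (lemma 7.1).

Regard $S^d$ as the unit sphere in the first $d+1$ coordinates. Let $R(y)$ be the set of $u\in S^d$ at which $g(u)=y$ and $g|_{S^d}$ has invertible derivative. By Bézout's theorem,
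$$\#R(y)\le\Delta:=2p^d .$$
Let $A(u)$ be the $d\times(d+2)$ matrix of derivatives of $g$ at $u$ in the last $d+2$ coordinates. With $v_d$ the volume of the unit ball in $\mathbb R^d$, define
$$q(y\mid\Xi):=\frac1{2v_d}\sum_{u\in R(y)}\det\big(A(u)A(u)^\top\big)^{-1/2}.\tag{2}$$
The RLAE $f_n$ is the average of $n$ independent copies of (2).

Ordinary conditional Monte Carlo on $S^d$ would weight each root by the inverse Jacobian of $g|_{S^d}$. That Jacobian vanishes at folds of the slice, even where $G$ is regular. Formula (2) measures the Jacobian in $d+2$ fresh directions instead.

> **Algorithm 1: Rotational look-ahead estimate of $f(y)$**
>
> **for** $i$ in 1 to $n$ **do**
> 1. draw $2d+3$ independent shock histories $\Xi_i$;
> 2. run the model at $\Xi_iz$ for at most $\binom{p+2d+3}{p}$ fixed unit vectors $z$, and interpolate $g$;
> 3. solve $g(u)=y$ on $S^d$ and evaluate (2).
>
> **return** $f_n(y)=n^{-1}\sum_i q(y\mid\Xi_i)$

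The same runs serve every $y$. The work in step 3 involves only $p$ and $d$. The cost of a single run still depends on the size of the model. In practice an infinite history is truncated; our bounds then apply to the truncated model with the same constant, and the truncation bias is a separate matter.

### 2.1 An Example with Persistent Shocks

Let $Y_t$ be a centered Gaussian AR(1) process with unit variance and autocorrelation $\rho$. The BLS estimator is a mixture of $n$ normal densities with variance $1-\rho^2$. For fixed $n$, its $L_1$ error tends to the maximal value 2 as $\rho\to1$.

In contrast, (2) reduces to
$$q(y\mid\Xi)=\frac{\mathbb 1\{y^2<Y_1^2+Y_2^2\}}{2\,(Y_3^2+Y_4^2+Y_5^2)^{1/2}},$$
where $Y_1,\dots,Y_5$ are independent stationary draws. Its distribution does not involve $\rho$.

### 2.2 An Example with Stochastic Singularity

Let $k_{t+1}=\alpha k_t+z_t^2$ and $z_{t+1}=\rho z_t+\varepsilon_{t+1}$, with $|\alpha|,|\rho|<1$. The one-step conditional law of $(k,z)$ lies on a line. The two-step law has a density, but an inverse square root singularity keeps it out of $L_2$.

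The Jacobian of $(k_t,z_t)$ in the last two shocks has modulus $2|z_{t-1}|$, so assumption 2.1 holds. The bound (1) therefore applies to the joint stationary density with $p=d=2$, uniformly in $\alpha$ and $\rho$.

### 2.3 Properties of the RLAE

**Lemma 2.1.** *Under assumption 2.1, for almost every $y$,*
$$\mathbb E\,q(y\mid\Xi)=f(y),\qquad \mathbb E\,q(y\mid\Xi)^2\le p^d f(y)\,\mathbb E[J^{-1}\mid Y=y].$$

The last expression need not be integrable, since $\mathbb EJ^{-1}$ can be infinite. Its square root, however, is always integrable, with a uniform bound.

**Theorem 2.1.** *Let $G\in\mathscr P_p^d$ satisfy assumption 2.1. Then*
$$\int_{\mathbb R^d}\big(\mathbb E\,q(y\mid\Xi)^2\big)^{1/2}dy\le C(p,d),$$
*and (1) holds for every $n$. Moreover, $f_n\to f$ in $L_1$ almost surely, and $\sqrt n(f_n-f)$ converges in distribution in $L_1$ to a centered Gaussian element with the covariance of $q(\cdot\mid\Xi)$.*

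## 3 Bounding Near-Critical Values

For $t>0$, let
$$\sigma_t(y):=f(y)\,\mathbb E\big[J\,\mathbb 1\{J\le t\}\mid Y=y\big].$$
When $D<\infty$, the coarea formula identifies $\sigma_t(y)$ with the Gaussian surface measure of $\{G=y,\ J\le t\}$.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for every $G\in\mathscr P_p^d$ satisfying assumption 2.1.*

*(a) For $t>0$, $0<\epsilon\le1$ and $0<\eta\le1/4$,*
$$\operatorname{Leb}\{y:\sigma_t(y)>\epsilon\}\le t\,\epsilon^{-\eta}\exp\{Cd^2p\,\eta^{-2}\log^4(dp/\eta)\}.$$

*(b) For $s\ge2$,*
$$I_s:=\int_{\mathbb R^d}\big(f(y)\,\mathbb E[J^{1-s}\mid Y=y]\big)^{1/s}dy\le\exp\{Cd^2p\,s^2\log^4(2dps)\}.$$

Part (a) is a quantitative Sard theorem. To interpret (b), let $w$ be its integrand divided by $I_s$. Then $w$ is a probability density, and
$$\mathbb E\big[(w(Y)J)^{1-s}\big]=I_s^s .$$
When $d=1$, $w(Y)J$ is the length of the gradient of $\varphi\circ G$, where $\varphi$ is the distribution function of $w$. Thus a monotone change of scale into $[0,1]$ gives any nonconstant Gaussian polynomial a negative gradient moment of prescribed order, with a dimension-free bound. This is a moment form of the Kurdyka–Łojasiewicz inequality.

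The proof has two stages. First, a near-critical set of surface measure $e^{-H}$ remains visible on a random sphere of dimension proportional to $H$. This stage uses hypercontractivity, in the spirit of the subspace sampling theorem of Klartag and Regev (2011).

Bézout's theorem applied directly on that sphere would lose a factor exponential in $H$, which is too much. In the second stage we show that a large real near-critical set carries many linearly independent polynomials. This forces a random *complex* system, nearly all of whose equations are linear, to have near-critical solutions. Counting these solutions loses only $\exp\{O(\sqrt H\log^2H)\}$ for fixed $p,d,\eta$. The comparison of determinants with Monge–Ampère mass behind this stage is suggested by Berman and Boucksom (2010). We prove what we need directly.

## 4 Economies Without a Joint Density

Now drop assumption 2.1, and suppose only that $Y$ is not constant. Let $Y'$ be a maximal subvector that has a density, and let $r\ge1$ be its dimension. Form $R(y')$ and $A(u)$ for $Y'$, but record the full vector $g(u)\in\mathbb R^d$. Define the random measure
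$$\Psi(B):=\frac1{2v_r}\int_{\mathbb R^r}\sum_{u\in R(y')}\mathbb 1_B(g(u))\det\big(A(u)A(u)^\top\big)^{-1/2}dy',$$
and let $\Psi_n$ be the average of $n$ independent copies.

**Theorem 4.1.** *For every nonconstant $G\in\mathscr P_p^d$,*
$$\mathbb E\sup_B\big|\Psi_n(B)-\mathbb P\{Y\in B\}\big|\le C(p,r)/\sqrt n,$$
*where the supremum is over Borel subsets of $\mathbb R^d$.*

Taking images of measures cannot increase this distance. The bound therefore also covers any measurable function of $Y$, such as levels in a model solved in logarithms.

## 5 Limits to Improvement

Consider randomized algorithms that know $p,d,D$ and evaluate $G$ at $n$ adaptively chosen points. Let $\mathscr R_n(p,d)$ be the smallest worst-case expected $L_1$ error. The worst case is taken over all finite $D$ and all $G\in\mathscr P_p^d$ satisfying assumption 2.1.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $n,p,d\ge1$,*
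$$\frac c{\sqrt n}\le\mathscr R_n(p,d)\le\frac{\exp\{Cd^2p\log^4(4dp)\}}{\sqrt n},\qquad\text{and}\qquad\sup_{n\ge1}\sqrt n\,\mathscr R_n(p,d)\ge c\,e^{cp}.$$

## 6 Conclusion

For polynomial Gaussian economies of fixed degree, the joint density of a fixed number of observables can be simulated at the same worst-case rate as a mean. Dimension, persistence and stochastic singularity do not affect the number of runs that suffices.

The constant in (1) is too large to provide practical error bars, and we have not determined its optimal dependence on $d$. The results do not cover non-Gaussian shocks or policy functions with kinks.

## 7 Technical Appendix

The letters $c,C$ denote absolute constants that may change from line to line, and $c_d:=2(2\pi)^{d/2}$. We use four standard facts.

**(A)** On $\mathscr P_k$ all $L_r$ norms with $1\le r<\infty$ are equivalent, and the gradient is $L_2$-continuous (Janson, 1997). In particular $J^2\in\mathscr P_{2dp}$.

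**(B)** If $0\ne Z\in\mathscr P_k$, then $\mathbb P\{|Z|\le\epsilon\|Z\|_2\}\le Ck\epsilon^{1/k}$ (Carbery and Wright, 2001).

**(C)** A vector $Y\in\mathscr P_p^d$ has a density if and only if no nonzero polynomial vanishes at $Y$ almost surely, and if and only if $J>0$ almost surely (Nourdin, Nualart and Poly, 2013, Theorem 3.1).

**(D)** If $Z,Z'$ are jointly Gaussian standard vectors whose cross-covariance has operator norm $\varrho$, then $\mathbb E\,h(Z)h(Z')\le\|h\|_{1+\varrho}^2$ (Nelson, 1973).

We use Bézout's theorem in the following form: a square polynomial system has at most the product of its degrees many nondegenerate solutions.

### 7.1 Slices and the estimator

**Lemma 7.1.** *Let $\Xi$ consist of $N\ge d+1$ independent histories.*

*(i) For $Z\in\mathscr P_k$, the field $z\mapsto Z(\Xi z)$ on $S^{N-1}$ has a version $Z_\Xi$ that is a polynomial of degree at most $k$. It is determined by its values at no more than $\binom{N+k}k$ fixed points.*

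*(ii) Put $g=G_\Xi$. For $u\in S^d$, let $\nabla g(u)$ be the derivative along $S^{N-1}$, in an orthonormal basis of $T_uS^d$ followed by the last $N-d-1$ coordinate vectors. For any vector $Z$ with entries in some $\mathscr P_k$ and any Borel $h\ge0$,*
$$\int\mathbb E\sum_{u\in R(y)}h\big(y,Z_\Xi(u),\nabla g(u)\big)\,dy=|S^d|\;\mathbb E\big[J\,|\det\zeta'|\;h(Y,Z,\Lambda^{1/2}\zeta)\big].\tag{3}$$
*Here $\zeta=(\zeta',\zeta'')$ is a $d\times(N-1)$ standard Gaussian matrix independent of $\xi$, and $\zeta'$ consists of its first $d$ columns.*

*Proof.* Polynomials of degree at most $k$ on the sphere form a space of dimension at most $\binom{N+k}k$, which has an interpolation set. This gives (i) for polynomials in finitely many variables. The general case follows by taking $L_2$ limits at the interpolation points.

Fix $u$ and an orthonormal basis $(v_l)$ of $u^\perp$. The histories $\Xi u,\Xi v_1,\Xi v_2,\dots$ are independent. If $G$ depends on finitely many variables, then $\partial_{v_l}g(u)=\nabla G(\Xi u)\,\Xi v_l$. Hence $(g(u),Z_\Xi(u),\nabla g(u))$ has the law of $(Y,Z,\Lambda^{1/2}\zeta)$. By (A), this identity passes to $L_2$ limits. Now apply the area formula to $g|_{S^d}$ and take expectations. ∎

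The Gram determinant of a $d\times l$ standard Gaussian matrix is a product of independent chi-square variables with $l,l-1,\dots,l-d+1$ degrees of freedom. It follows that
$$|S^d|\,\mathbb E|\det\zeta'|=c_d,\qquad\mathbb E|\det\zeta'|\ge\tfrac12,\qquad\mathbb E\det\zeta\zeta^\top\le N^d.\tag{4}$$

*Proof of lemma 2.1.* Here $\zeta''$ has $d+2$ columns. The same product representation gives
$$\mathbb E\det(\zeta''\zeta''^\top)^{-1/2}=\frac{v_d}{(2\pi)^{d/2}},\qquad\mathbb E\det(\zeta''\zeta''^\top)^{-1}=\frac1{d!}.$$
On the right side of (3), $\det AA^\top$ becomes $J^2\det\zeta''\zeta''^\top$. Thus $\int h\,\mathbb Eq\,dy=\mathbb Eh(Y)$ for every Borel $h\ge0$, which proves unbiasedness.

By Cauchy–Schwarz, $q^2\le\Delta(2v_d)^{-2}\sum_{u\in R(y)}\det(AA^\top)^{-1}$. Another use of (3) gives
$$\mathbb Eq(y\mid\Xi)^2\le\frac{\Delta c_d}{4v_d^2\,d!}\,f(y)\,\mathbb E[J^{-1}\mid Y=y].$$
Since $v_d^2\,d!\ge\pi^d$, the constant is at most $p^d$. ∎

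*Proof of theorem 2.1, given theorem 3.1.* Put $w(y)=(\mathbb Eq(y\mid\Xi)^2)^{1/2}$. Lemma 2.1 and theorem 3.1(b) give $\int w\le p^{d/2}I_2\le C(p,d)$. Since $\mathbb E|f_n(y)-f(y)|\le w(y)/\sqrt n$, the bound (1) follows.

The random function $q/\sqrt w$, set to zero where $w=0$, satisfies $\mathbb E\|q/\sqrt w\|_2^2=\int w<\infty$. It therefore obeys the strong law and the central limit theorem in the Hilbert space $L_2$. Multiplication by $\sqrt w$ is a bounded linear map from $L_2$ to $L_1$, and it transfers both limits. ∎

### 7.2 Polynomials concentrated on a set

The first lemma combines Leja's construction of interpolation points with an iterated sublevel estimate of the kind used by Carbery, Christ and Wright (1999).

**Lemma 7.2.** *Let $m\ge2$, and let $S\subset S^m$ be compact with normalized measure at least $e^{-3(m+1)}$. For all large $K$ there is a complex vector space of homogeneous polynomials of degree $K$ on $\mathbb C^{m+1}$, of dimension at least $\frac12\binom{K+m}m$, whose members satisfy*
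$$|P(w)|\le e^{CK\log^2m}\,|w|^K\max_S|P|\qquad(w\in\mathbb C^{m+1}).$$

*Proof.* After permuting coordinates, the part of $S$ where $|w_0|=\max_i|w_i|$ carries at least a fraction $1/(m+1)$ of its measure. Let $T\subset[-1,1]^m$ be the image of this part under $x=(w_1,\dots,w_m)/w_0$. This map sends the uniform law to a Cauchy law with density at most $m^m$. Hence $4^{-m}\operatorname{Leb}(T)\ge m^{-Cm}$.

Let $a\ge1$ be an integer. A monic polynomial $P$ in one variable of degree at most $a$ satisfies $\int_{-1}^1|P|^{-1/(2a)}\le4$. To see this, factor $P$ and use Hölder's inequality with $\int_{-1}^1|x-x_0|^{-1/2}dx\le4$.

Now let $P$ be a polynomial in $m$ variables with lexicographically leading term $x^\alpha$, and put $a=\max_i\alpha_i$. If $a\ge1$, integrating one variable at a time gives $\int_{[-1,1]^m}|P|^{-1/(2a)}\le4^m$. Therefore, in all cases,
$$\max_T|P|\ge\big(4^{-m}\operatorname{Leb}(T)\big)^{2a}\ge m^{-Cma}.\tag{5}$$

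List the $M=\binom{K+m}m$ monomials of degree at most $K$ in increasing lexicographic order. Choose $x_1,\dots,x_M\in T$ in turn. Given the first $l-1$ points, the ratio of the $l$th Vandermonde determinant to the previous one is a polynomial in $x_l$ whose leading term is the $l$th monomial. Choose $x_l$ so that this ratio attains the bound (5).

As $K\to\infty$, the average of $\max_i\alpha_i/K$ over these monomials tends to the expected largest coordinate of a uniform point of the simplex. Each coordinate exceeds $x$ with probability at most $e^{-mx}$, so the limit is at most $(1+\log m)/m$. For large $K$, the Vandermonde matrix $V$ thus satisfies
$$|\det V|\ge\exp(-CKM\log^2m).$$

All singular values of $V$ are at most $M$. Consequently at least half of them are at least $M^{-2}\exp(-2CK\log^2m)$. On the complex span of the corresponding singular vectors, the Euclidean norm of the coefficients of $P$ is at most $M^{5/2}\exp(2CK\log^2m)\max_T|P|$.

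Finally, homogenize these polynomials to degree $K$. The claim follows because $|w_0|\ge(m+1)^{-1/2}$ on the chosen part of $S$ and $M$ grows only polynomially in $K$. ∎

Write $dd^c=\frac i\pi\partial\bar\partial$. The next lemma is a form of the local holomorphic Morse inequality (Demailly, 1985; Berman, 2004).

**Lemma 7.3.** *Let $X$ be a complex manifold of dimension $m$, let $U$ be smooth and strictly plurisubharmonic on $X$, and let $E\subset X$ be compact. Let $\mathcal W_K$ be finite-dimensional spaces of holomorphic functions such that every $P\in\mathcal W_K$ satisfies*
$$|P|e^{-KU}\le e^{-K}\max_E\big(|P|e^{-KU}\big)\quad\text{on }X\setminus E.$$
*Then $\limsup_K m!\,K^{-m}\dim\mathcal W_K\le\int_E(dd^cU)^m$.*

*Proof.* Put $\mu=(dd^cU)^m$ and fix a relatively compact open neighborhood $E'$ of $E$. By the hypothesis, $\|P\|^2=\int_{E'}|P|^2e^{-2KU}d\mu$ defines a Hilbert norm on $\mathcal W_K$.

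Around each $z\in E$ there are holomorphic coordinates $w$ and a holomorphic function $h$ such that, uniformly in $z$,
$$U=\operatorname{Re}h+|w|^2+O(|w|^3),\qquad d\mu=m!\,(2/\pi)^m\big(1+O(|w|)\big)\,dw .$$
Apply the sub-mean inequality to $|Pe^{-Kh}|^2$ on the ball of radius $K^{-2/5}$, with the radial weight $e^{-2K|w|^2}$. This weight has integral $(1+o(1))(\pi/2K)^m$ on the ball. We obtain
$$|P(z)|^2e^{-2KU(z)}\le(1+o(1))\frac{K^m}{m!}\|P\|^2,\qquad z\in E.$$

For an orthonormal basis $(P_l)$, it follows that $\sum_l|P_l|^2e^{-2KU}\le(1+o(1))K^m/m!$ on $E$. By the hypothesis, each $P_l$ has only $O(K^me^{-2K})$ of its squared norm outside $E$. Integrating the sum over $E$ proves the lemma. ∎

We also use the complex Kac–Rice formula (compare Edelman and Kostlan, 1995). For $l=1,\dots,m$, let $F_l$ be a holomorphic vector function on $X$ whose first component is 1, and let $a_l$ be independent standard complex Gaussian vectors. Then
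$$\mathbb E\,\#\{\text{nondegenerate common zeros of }a_1\!\cdot\!F_1,\dots,a_m\!\cdot\!F_m\text{ in }E\}=\int_E\bigwedge_{l=1}^m dd^c\log|F_l|.\tag{6}$$
Indeed, $a_l\cdot F_l(z)$ has density $1/(\pi|F_l|^2)$ at zero. Given that it vanishes, its gradient has covariance $|F_l|^2\,\partial\bar\partial\log|F_l|^2$. Formula (6) follows by applying the area formula to the constant coefficients and expanding the squared determinant.

### 7.3 Near-critical values on a sphere

Let $g:\mathbb R^N\to\mathbb R^d$ be a polynomial of degree at most $p$. Let $Q(z)$ be the vector of all $(d+1)\times(d+1)$ minors of the matrix formed by the row $z^\top$ and the $d$ gradient rows of $g$. Its entries have degree at most $k:=dp$. For $z\in S^{N-1}$, the norm $|Q(z)|$ is the Jacobian of $g$ along the sphere.

**Proposition 7.4.** *Let $N\ge4dp$ and $t>0$. Let $\beta(y)$ be the probability that a uniformly random $(d+1)$-dimensional subspace of $\mathbb R^N$ meets*
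$$B_y:=\{z\in S^{N-1}:g(z)=y,\ |Q(z)|\le t\}.$$
*Then*
$$\operatorname{Leb}\{y:\beta(y)\ge e^{-N}\}\le t\exp\{Cd\sqrt{pN}\log^2N\}.$$

*Proof.* Put $m=N-d-1$ and $X_y=\{z\in\mathbb C^N:z\cdot z=1,\ g(z)=y\}$, where the dot product is bilinear. The critical values of $g$ on the complex quadric lie in a proper algebraic subset of $\mathbb C^d$, which contains only a null set of real points. Let $\mathscr Y$ be the set of the remaining real $y$ with $\beta(y)\ge e^{-N}$. For $y\in\mathscr Y$, the set $X_y$ is a closed complex submanifold of dimension $m$.

Set $\theta=(pN)^{-1/2}$, and define on $\mathbb C^N$
$$\rho=\tfrac12\log(1+|z|^2),\qquad\phi=\tfrac12\log(1+|Q|^2/t^2),\qquad U=(1+\theta)\rho+\theta\phi .$$

*Step 1: a large projection.* Fix $y\in\mathscr Y$, and let $e_0,\dots,e_d$ be a uniformly random orthonormal frame. If its span contains $z\in B_y$, then $|z\cdot e_l|\ge N^{-1/2}$ for some $l$. By exchangeability, such a point exists with $l=0$ with probability at least $e^{-N}/N$.

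By Fubini's theorem we can fix $e_1,\dots,e_d$ so that the same lower bound holds conditionally. Let $\Pi$ be the orthogonal projection onto their complement, which we identify with $\mathbb R^{m+1}$. Then the compact set
$$S=\{\pm\Pi z/|\Pi z|:z\in B_y,\ |\Pi z|\ge N^{-1/2}\}\subset S^m$$
has normalized measure at least $e^{-N}/N\ge e^{-3(m+1)}$.

*Step 2: a lower bound on mass.* Take the polynomials $P$ of lemma 7.2, and let $\mathcal W_K$ consist of the functions $P\circ\Pi$ on $X_y$. No dimension is lost, because a $P$ that vanishes on $S$ is zero. We have
$$\max_S|P|\le N^{K/2}\max_{B_y}|P\circ\Pi|,\qquad|\Pi z|\le e^{\rho(z)},\qquad U\le2\ \text{ on }B_y .$$
Hence, with $a_0=C\log^2N$ for a suitable absolute $C$,
$$|P(\Pi z)|e^{-KU(z)}\le e^{K\{a_0-\theta(\rho+\phi)(z)\}}\max_{B_y}\big(|P\circ\Pi|e^{-KU}\big).$$

Let $\Omega=\{z\in\mathbb C^N:\theta(\rho+\phi)\le a_0+1\}$. This set is compact, contains $B_y$, and does not depend on $y$. Lemma 7.3 with $E=X_y\cap\Omega$ gives
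$$\int_{X_y\cap\Omega}(dd^cU)^m\ge\tfrac12,\qquad y\in\mathscr Y.\tag{7}$$
With $r:=e^{(a_0+1)/\theta}$, every $z\in\Omega$ satisfies
$$|z|\le r,\qquad|z|\,|Q(z)|\le rt.\tag{8}$$

*Step 3: counting solutions.* For $0\le i\le m$, let $T_1,\dots,T_i$ be standard complex Gaussian combinations of the entries of $(1,Q/t)$. Let $T_{i+1},\dots,T_m$ be such combinations of the entries of $(1,z)$, all independent. Let $\mu_i(y)$ be the expected number of nondegenerate solutions in $\Omega$ of
$$z\cdot z=1,\qquad T_1(z)=\dots=T_m(z)=0,\qquad g(z)=y.\tag{9}$$
By (6), for $y\in\mathscr Y$,
$$\mu_i(y)=\int_{X_y\cap\Omega}(dd^c\phi)^i\wedge(dd^c\rho)^{m-i}.$$
Bézout's theorem gives $\mu_i(y)\le\Delta k^i$. We claim that also
$$\int_{\mathbb R^d}\mu_i(y)\,dy\le4(4Np)^d\,r^{d+1}k^{2i}\,t.\tag{10}$$

To prove this, fix $T_1,\dots,T_m$. As $y$ ranges over $\mathbb R^d$, the nondegenerate solutions of (9) in $\mathbb C^N$ form a real $d$-dimensional manifold $\mathcal M\subset\mathbb R^{2N}$. Let $v_1,\dots,v_d$ be a real orthonormal basis of $T_z\mathcal M$. Since $z\cdot z=1$ and $z\cdot v_l=0$,
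$$\det\big(\nabla g(z)\,[v_1,\dots,v_d]\big)=\det\left(\begin{bmatrix}z^\top\\ \nabla g(z)\end{bmatrix}[z,v_1,\dots,v_d]\right),$$
where $\nabla g$ now denotes the full complex derivative. By the Cauchy–Binet, Cauchy–Schwarz and Hadamard inequalities, the right side has modulus at most $|Q(z)||z|$. By (8), the Jacobian of $g|_{\mathcal M}$ is therefore at most $rt$ on $\Omega$.

Next we bound the volume of $\mathcal M\cap\Omega$. The manifold is cut out regularly by the real and imaginary parts of $z\cdot z-1$ and of the $T_l$, together with $\operatorname{Im}g$. Fixing $d$ real coordinates gives a square real system with at most $4p^dk^{2i}$ nondegenerate solutions. The absolute Jacobians of the $\binom{2N}d$ coordinate projections of $\mathcal M$ sum to at least one. Hence
$$\operatorname{vol}_d(\mathcal M\cap\Omega)\le\binom{2N}d(2r)^d\,4p^dk^{2i}.$$
The area formula for $g|_{\mathcal M}$, followed by averaging over the $T_l$, proves (10).

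*Step 4: conclusion.* Put $a=\theta N$, so that $ak=d\sqrt{pN}$. Expanding (7) gives
$$\tfrac12\le e^a\sum_{i=0}^m\frac{a^i}{i!}\mu_i(y),\qquad y\in\mathscr Y.$$
Let $i_0=\lceil4ak+\log(4\Delta)\rceil$. The terms with $i>i_0$ contribute at most
$$e^a\Delta\sum_{i>i_0}\frac{(ak)^i}{i!}\le\Delta\exp(a+e\,ak-i_0)\le\tfrac14 .$$
Integrate the other terms over $\mathscr Y$ and apply (10):
$$\operatorname{Leb}(\mathscr Y)\le16\,e^{2a}k^{2i_0}(4Np)^dr^{d+1}\,t.$$
The logarithm of the coefficient of $t$ is at most $Cd\sqrt{pN}\log^2N$. ∎

### 7.4 Proof of theorem 3.1

Put $\delta_t(y)=c_d\sigma_t(y)/\Delta$ and $H_0=C_1d^2p\,\eta^{-3}\log^4(dp/\eta)$, where $C_1$ is a large absolute constant. We first prove that
$$\operatorname{Leb}\{\delta_t>e^{-H}\}\le t\,e^{\eta H}\qquad(H\ge H_0).\tag{11}$$

Take $N=\lceil16H/\eta\rceil$, so that $N\ge4dp$. Let $\Xi$ consist of $N$ independent histories, put $g=G_\Xi$ and $j=((J^2)_\Xi)^{1/2}$, and form $Q$ from $g$. Let $V$ be an independent uniformly random $N\times(d+1)$ matrix with orthonormal columns.

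Let $\nu_y$ be the number of nondegenerate roots $u\in S^d$ of $g(Vu)=y$ with $j(Vu)\le t$. For fixed $V$, this is almost surely a function of the $d+1$ independent histories $\Xi V$, and the function does not depend on $V$. By (3) and (4),
$$0\le\nu_y/\Delta\le1,\qquad\mathbb E\,\nu_y/\Delta=\delta_t(y)\quad\text{for almost every }y.$$

Let $L=4N^d$, and let $\nu'_y$ count those roots that also satisfy $|Q(Vu)|\le Lt$. On the right side of (3), $|Q|$ becomes $J\det(\zeta\zeta^\top)^{1/2}$. Since $|\det\zeta'|\le\det(\zeta\zeta^\top)^{1/2}$, (4) gives
$$\mathbb E\big[|\det\zeta'|\,\mathbb 1\{\det(\zeta\zeta^\top)^{1/2}>L\}\big]\le N^d/L\le\tfrac12\,\mathbb E|\det\zeta'|.$$
Therefore $\mathbb E\nu'_y\ge\frac12\mathbb E\nu_y$ for almost every $y$.

Fix such a $y$ with $\delta:=\delta_t(y)>e^{-H}$, and put $W=\mathbb E[\nu'_y/\Delta\mid\Xi]$. Then $\mathbb EW\ge\delta/2$. Also $W\le\beta_\Xi(y)$, where $\beta_\Xi$ is the probability in proposition 7.4 for the polynomial $g$ and the threshold $Lt$.

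Let $V'$ be an independent copy of $V$, and put $\varrho=\|V^\top V'\|$. Applying (D) conditionally on $V,V'$,
$$\mathbb EW^2\le\mathbb E\,\delta^{2/(1+\varrho)}\le\delta^2\,\mathbb Ee^{2H\varrho}.$$
There is a $1/4$-net of $S^d$ with at most $9^{d+1}$ points, and $\varrho$ is at most twice the maximum of $Vu\cdot V'u'$ over pairs in the net. Each such product is distributed as a coordinate of a uniform point of $S^{N-1}$, whose moment generating function at $\lambda$ is at most $e^{\lambda^2/(2N)}$. Hence
$$\mathbb Ee^{2H\varrho}\le81^{d+1}e^{8H^2/N}\le81^{d+1}e^{\eta H/2}.$$
Since $\delta/4\ge e^{-N}$, the Paley–Zygmund inequality now gives
$$\mathbb P\{\beta_\Xi(y)\ge e^{-N}\}\ge\mathbb P\{W\ge\delta/4\}\ge\tfrac1{16}\,81^{-d-1}e^{-\eta H/2}.$$

Integrate over $y$, and apply proposition 7.4 to each realization of $g$. Absorbing $L$ and $81^{d+1}$ into the exponential, we get
$$\operatorname{Leb}\{\delta_t>e^{-H}\}\le t\,e^{\eta H/2}\exp\{Cd\sqrt{pN}\log^2N\}.$$
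Now $\eta H\ge\eta^2N/17$. The last exponent is thus at most $\eta H/2$ once $N/\log^4N\ge C'd^2p\,\eta^{-4}$, for an absolute $C'$. This holds for $H\ge H_0$ when $C_1$ is large, and (11) follows.

By monotonicity,
$$\operatorname{Leb}\{\delta_t>e^{-H}\}\le t\,e^{\eta(H_0+H)}\qquad(H\ge0).\tag{12}$$
Taking $H=\log(\Delta/\epsilon)$ proves (a).

For (b), take $\eta=1/(4s)$. Since $\delta_t\le1$, (12) gives
$$\int\delta_t^{1/(2s)}dy=\int_0^\infty2\eta\,e^{-2\eta H}\operatorname{Leb}\{\delta_t>e^{-H}\}\,dH\le2t\,e^{\eta H_0}.$$
Let $t$ range over the numbers $2^i\|J^2\|_2^{1/2}$ with $i\in\mathbb Z$. Put $\tilde\delta_t=\delta_t-\delta_{t/2}$ and $\alpha_t=\mathbb P\{t/2<J\le t\}$. Then $0\le\tilde\delta_t\le\delta_t$ and $\int\tilde\delta_t\le c_d\,t\,\alpha_t$. With $b=1/(2s-1)$, Hölder's inequality gives
$$\int\tilde\delta_t^{1/s}\le\Big(\int\tilde\delta_t\Big)^b\Big(\int\tilde\delta_t^{1/(2s)}\Big)^{1-b}\le2c_d\,e^{\eta H_0}\,t\,\alpha_t^b .$$

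Moreover $f\,\mathbb E[J^{1-s}\mid Y=\cdot\,]\le\Delta\sum_t(2/t)^s\tilde\delta_t$. By subadditivity of $x^{1/s}$,
$$I_s\le4\Delta c_d\,e^{\eta H_0}\sum_t\alpha_t^b .$$
For $i\le0$, fact (B) applied to $J^2$ gives $\alpha_t\le Cdp\,2^{i/(dp)}$. For $i>0$, Markov's inequality gives $\alpha_t\le16^{1-i}$. So $\sum_t\alpha_t^b\le Cs(dp)^2$, and (b) follows. ∎

### 7.5 Proof of theorem 4.1

Let $\mathcal I$ be the ideal of complex polynomials that vanish at $Y$ almost surely, and let $\mathcal V\subset\mathbb C^d$ be its zero set. By (B), a polynomial in $Y$ that vanishes with positive probability vanishes almost surely. Hence $\mathcal I$ is prime. By (C) and maximality, the coordinates of $Y'$ form a transcendence basis modulo $\mathcal I$. Thus $\mathcal V$ is irreducible of dimension $r$.

Almost surely, $g(S^r)\subset\mathcal V$, and the $Y'$ components of $g$ have rank $r$ somewhere on $S^r$. Fix one such $g$. It maps the complex quadric of dimension $r$ into $\mathcal V$, because $S^r$ is Zariski dense in the quadric. The image is constructible of dimension $r$, so it misses only a subset of $\mathcal V$ of smaller dimension. By Bézout's theorem, almost every $y'\in\mathbb R^r$ has at most $2p^r$ points of $\mathcal V$ above it.

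Let $\mu$ be the measure that counts the real points of $\mathcal V$ above $y'$ and integrates the count over $y'$. Then $\Psi$ has a $\mu$-density $\tilde q$, obtained from (2) by keeping only the roots with $g(u)=y$. In particular $0\le\tilde q(y)\le q(y'\mid\Xi)$, where $q$ is the estimator for $Y'$.

Formula (3) for $Y'$, with $Z=Y$, shows that $\mathbb E\Psi$ is the law of $Y$. Moreover,
$$\int(\mathbb E\tilde q^2)^{1/2}d\mu\le2p^r\int(\mathbb Eq^2)^{1/2}dy'\le2p^{3r/2}I_2,$$
where $I_2$ is formed from $Y'$. For large $C_0$, theorem 3.1 bounds this by $C(p,r)$. The result follows as in the proof of (1). ∎

### 7.6 Proof of theorem 5.1

The upper bound follows from theorem 2.1, since a replication takes at most $2^{p+2d+3}$ evaluations. For smaller budgets, output zero. For the lower bounds we may assume $d=1$, since we can append independent normal coordinates and marginalization contracts $L_1$ distance.

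*The rate.* Let $G(\xi)=a\cdot\xi$ with $a\sim N(0,\lambda I/D)$ and $D>n$, where $\lambda$ is either $1$ or $1+n^{-1/2}$. By Gram–Schmidt, we may assume that the queries are orthonormal. The responses are then IID $N(0,\lambda/D)$, even when the queries are adaptive.

The Kullback–Leibler divergence between the two laws of the transcript is at most $1/4$, so their total variation distance is below $1/2$. As $D\to\infty$, the density of $G$ converges in expected $L_1$ distance to that of $N(0,\lambda)$. The two limits are at distance at least $c/\sqrt n$. Le Cam's two-point inequality gives $\mathscr R_n\ge c/\sqrt n$.

*The constant.* Let $M=2^m$ and $E=\{x\in\mathbb R^m:0.1\le|x_i|\le3\text{ for all }i\}$. The set $E$ has Gaussian measure at least $0.9^m$, divided equally among the orthants.

We approximate the indicators of these orthants by a device of Sherstov (2013). On $E$,
$$\operatorname{sgn}x_i=(x_i/3)(1-w_i)^{-1/2},\qquad w_i=1-x_i^2/9\in[0,\kappa],\qquad\kappa=1-1/900 .$$
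Expand any product of distinct signs as a power series in $w$, and discard terms of total degree above $L$. For a fixed $1<\lambda<1/\kappa$, the error is at most $\lambda^{-L}(1-\lambda\kappa)^{-m/2}$. This is at most $M^{-4}$ for $L=Cm$.

The indicator of an orthant is an average of signed products of signs. So for each $b\in\{\pm1\}^m$ there is a polynomial $\ell_b$ of degree at most $Cm$ that is within $M^{-4}$ of $\mathbb 1\{\operatorname{sgn}x=b\}$ on $E$.

Let $G_\omega=\sum_b\omega_b\ell_b$ with $\omega\sim N(0,I_M)$. For large $m$ it is almost surely nonconstant, so it has a density $f_\omega$. Take $n=M/2$. Given the transcript, $\omega$ is Gaussian, and its covariance is an orthogonal projection of rank at least $M/2$. Hence the set $S$ of coordinates with conditional variance at least $1/4$ has at least $M/3$ elements.

Let $\omega'$ be a conditionally independent copy of $\omega$, and let $B$ be the closed $M^{-2}$-neighborhood of $\{\omega_b:b\in S\}$. With probability at least $1-1/M$ we have $\sum|\omega_b|\le M^2$, and then $\int_Bf_\omega\ge0.9^m/3$. On the other hand, each $\omega_b$ with $b\in S$ has conditional density below one, so $\mathbb E\int_Bf_{\omega'}\le2/M$.

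The algorithm's output depends only on the transcript. For large $m$, its average error is therefore at least
$$\tfrac12\,\mathbb E\|f_\omega-f_{\omega'}\|_1\ge(1-1/M)\,0.9^m/3-2/M\ge0.9^m/4 .$$
Thus $\sqrt n\,\mathscr R_n(p,1)\ge(0.9\sqrt2)^m/6$ whenever $p\ge Cm$. Since $0.9\sqrt2>1$, taking $m=\lfloor p/C\rfloor$ proves the claim for large $p$. The first lower bound covers the remaining values of $p$. ∎
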